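# Optimal real-time broadcast of Gauss–Markov sources with nested feedback: the scalar steady-state and vector wideband problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— A Gauss–Markov source is tracked in real time by $K$ receivers of a physically degraded Gaussian broadcast channel. Feedback is nested: the encoder sees all past outputs, and each receiver sees the past outputs of the weaker receivers. We determine the optimal tradeoff between energy and quadratic distortion, over all causal strategies, in two settings. For a scalar source, stable or unstable, with one channel use per sample and long-run average criteria, we give the exact power–distortion function. It is attained by sending a fixed linear combination of the receivers' prediction errors. For time-varying vector sources over a finite horizon, with unrestricted bandwidth, the least value of energy plus weighted distortion is an explicit log-determinant min–max. Linear strategies approach it.

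## I. Problem formulation and main results

We study the Gaussian counterpart of the real-time broadcast problem of Mahajan [1], with any number $K$ of receivers.

The source evolves as
$$S_{t+1}=A_tS_t+V_t,\qquad t=1,2,\dots, \tag{1}$$
where $S_1$ and the $V_t$ are independent centered Gaussian vectors and $V_t$ has covariance $Q_t\succeq0$. The dimension of $S_t$ may depend on $t$. We assume that $\Sigma_t:=\operatorname{Cov}(S_t)\succ0$.

Fix $0=N_0<N_1<\dots<N_K$. A channel use with real input $X$ produces the outputs
$$Y_k=X+Z_1+\dots+Z_k,\qquad k=1,\dots,K,$$
where $Z_k\sim\mathcal N(0,N_k-N_{k-1})$. The noises are independent of each other, across uses, and of the source. After each use, receiver $k$ knows $Y_k,\dots,Y_K$ and the encoder knows all the outputs. We write $W_k$ for everything receiver $k$ has seen so far, and $W_{k,t}$ for its value at the end of period $t$. Thus $W_{k+1}$ is a function of $W_k$.

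In period $t$ the encoder learns $S_t$ and uses the channel. Each input is an arbitrary, possibly randomized, function of what the encoder knows. Receiver $k$ then forms an estimate $\hat S_{k,t}$ from $W_{k,t}$. We consider two problems.

*Problem 1 (scalar source, steady state):* The source is scalar, with $A_t=a\in\mathbb R$ and $Q_t=q>0$, and the channel is used once per period. Given $D=(D_1,\dots,D_K)$, find the least value $E^*(D)$ of $\limsup_T\frac1T\sum_{t\le T}\mathbb EX_t^2$ subject to
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E(S_t-\hat S_{k,t})^2\le D_k,\qquad k=1,\dots,K.$$
We take $0<D_k<\infty$ and $(1-a^2)D_k\le q$. The last condition only excludes distortions above the stationary variance of a stable source.

*Problem 2 (vector source, wideband):* The horizon $T$ is finite, and a strategy may use the channel any fixed finite number of times per period. Given weights $\Lambda_{k,t}\succeq0$, find the infimum $J^*$ of
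$$\mathbb E\Big\{\sum_{\text{all uses}}X^2+\sum_{t=1}^T\sum_{k=1}^K(S_t-\hat S_{k,t})^{\top}\Lambda_{k,t}(S_t-\hat S_{k,t})\Big\}.$$

For finite alphabets and two receivers, it is shown in [1] that the encoder needs only the current source symbol, the strong receiver's belief, and the weak receiver's belief about that belief. That result does not identify an optimal encoder or its cost. Gaussian noise and quadratic cost do not settle the question by themselves, since nonlinear strategies can beat linear ones in such teams [2].

We call a strategy *linear* if the receivers use conditional means and the channel uses are grouped into rounds, with the inputs of a round given by
$$X=\sum_{k=1}^KB_k^{\top}\big(S_t-\mathbb E[S_t\mid W_k]\big). \tag{2}$$
Here $W_k$ is taken at the start of the round, and the matrices $B_k$ are deterministic and may change between rounds. Under such a strategy the whole hierarchy of beliefs is described by $K$ Kalman estimates.

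Logarithms are natural. Let
$$\mathcal E(R_1,\dots,R_K):=\sum_{k=1}^K(N_k-N_{k-1})\,e^{2(R_k+\dots+R_K)}-N_K. \tag{3}$$
This is the least power at which the rates $R_k$ lie in the capacity region [3], [4]. For Problem 1, put
$$r(x,\theta):=\frac12\log\frac{a^2x+q+\theta}{x+\theta},\qquad R_k(D,\theta):=r(D_k,\theta_{k-1})-r(D_k,\theta_k), \tag{4}$$
with $\theta_0=0$, $\theta_K=\infty$ and $r(x,\infty)=0$. Let $\bar\theta=q/(a^2-1)$ if $|a|>1$, and $\bar\theta=\infty$ otherwise.

*Theorem 1:* In Problem 1,
$$E^*(D)=\max_{0\le\theta_1\le\dots\le\theta_{K-1}\le\bar\theta}\mathcal E\big(R(D,\theta)\big). \tag{5}$$
The optimum is attained by $X_t=\sum_k\beta_k\,(S_t-\mathbb E[S_t\mid W_{k,t-1}])$ with constant gains $\beta_k\ge0$.

For Problem 2, a *chain* $\Theta$ is a list of symmetric matrices $0\preceq\Theta_0\preceq\dots\preceq\Theta_{K-1}$. Define
$$\begin{aligned}\psi_k(D;\Theta)&:=\log\det(D+\Theta_k)-\log\det(D+\Theta_{k-1}),\\ \Gamma_k(D;\Theta)&:=(D+\Theta_{k-1})^{-1}-(D+\Theta_k)^{-1}=-\nabla_D\psi_k.\end{aligned} \tag{6}$$
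Throughout, any term containing $\Theta_K$ is read as zero. Given matrices $D_{k,t}$ and one chain $\Theta^t$ for each period, set
$$P_{k,1}=\Sigma_1,\qquad P_{k,t+1}=A_tD_{k,t}A_t^{\top}+Q_t, \tag{7}$$
$$\mathcal L(D,\Theta):=\sum_{t,k}\Big\{\operatorname{tr}\Lambda_{k,t}D_{k,t}+N_k\big[\psi_k(D_{k,t};\Theta^t)-\psi_k(P_{k,t};\Theta^t)\big]\Big\}.$$

*Theorem 2:* In Problem 2,
$$J^*=\inf_{0\prec D_{k,t}\preceq\Sigma_t}\ \sup_{\Theta^1,\dots,\Theta^T}\mathcal L(D,\Theta), \tag{8}$$
and linear strategies come arbitrarily close to $J^*$.

The following special cases illustrate the results.

- Take $K=2$, $(N_1,N_2)=(1,13)$, $a^2=10/13$, $q=11/13$ and $D=(1/5,3/2)$. Then $E^*(D)=5$, with $\beta=(1,1)$ and $\theta_1=1$. Served alone, the receivers would need powers $4$ and $13/3$. Reliably delivering layered bit streams at their sequential rate-distortion rates $r(D_k,0)$ needs power $8$.
- Take $K=2$ and $|a|>1$. The choice $\theta_1=\bar\theta$ gives $E^*(D)\ge N_2(a^2-1)+N_1q/D_1$, with equality in the limit $D_2\to\infty$. Merely keeping the weak receiver's distortion finite therefore costs $(N_2-N_1)(a^2-1)$ more than serving receiver 1 alone.
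- Singular weights in Problem 2 let different receivers ask for different correlated components, as in [1]. Taking $S_t$ to be the vector of all normalized innovations seen so far covers every finite Gaussian sequence. Decoding delays and noisy observation of the source are then absorbed into the weights, up to an additive constant.

For one receiver, Theorem 1 is classical [5], [6], and (8) reduces to the sequential rate-distortion program of [7]. Broadcasting a combination of estimation errors is due to Ozarow and Leung [8]. Murin et al. [9] used it to bound the energy needed for a static pair of Gaussian sources, with feedback to the encoder only. For memoryless sources without feedback, outer bounds based on noisy copies of the source, a device of Ozarow [10], appear in [11]–[13]. We use the same device, but the copies must now be carried through the source dynamics. Proposition 2 does this. We know of no earlier exact solution for a Gauss–Markov source with memory and more than one receiver.

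## II. Derivation of the optimal strategies

The argument has four steps.

1. *Channel uses.* We attach an entropy difference to each receiver and bound its growth in one channel use.
2. *Source transitions.* We show that Gaussian beliefs are extremal for the change in this quantity when the source evolves.
3. *The scalar problem.* These two bounds give the lower bound in (5). A fixed point argument gives gains that meet it.
4. *The vector problem.* We solve a single period with a quadratic terminal cost, and then join the periods.

### A. Bounding the effect of a channel use

*Definition 1:* For a random vector $S\in\mathbb R^d$ and $C\succeq0$, let
$$H_C(S|W):=2h(S+G\mid W)-d\log2\pi e,$$
where $G\sim\mathcal N(0,C)$ is independent of $(S,W)$. For a chain $\Theta$, let
$$\Psi_k(S|W;\Theta):=H_{\Theta_k}(S|W)-H_{\Theta_{k-1}}(S|W).$$

If $S$ given $W$ is Gaussian with covariance $D$, then $\Psi_k=\psi_k(D;\Theta)$. The entropies that occur below are finite, because $\Sigma_t\succ0$ and finite energy conveys finite information.

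*Proposition 1:* Let $W_1,\dots,W_K$ be nested. Let a channel use have input $X$ and noises independent of $(S,W_1,X)$. For any chain $\Theta$, put
$$2R_k=\Psi_k(S|W_k,Y_k,\dots,Y_K;\Theta)-\Psi_k(S|W_k;\Theta).$$
Then
$$2\sum_kN_kR_k\le\mathcal E(R)\le\mathbb EX^2. \tag{9}$$

*Proof.* We combine the converse of [3], [4] with the auxiliary variables of [11], [12]. For $k<K$, let $U_k$ be $S$ plus independent Gaussian noise of covariance $\Theta_k$. Let $U_K$ be constant. Since $Y_{k+1},\dots,Y_K$ arise by adding independent noise to $Y_k$,
$$R_k=I(U_{k-1};Y_k|W_k)-I(U_k;Y_k|W_k)=h(Y_k|U_k,W_k)-h(Y_k|U_{k-1},W_k).$$
Put $x_k=e^{2h(Y_k|U_k,W_k)}/2\pi e$ and $x_0=0$. Then
$$e^{2h(Y_k|U_{k-1},W_k)}/2\pi e\ \ge\ x_{k-1}+N_k-N_{k-1}.$$
For $k=1$, this follows by conditioning on $X$. For $k>1$, condition further on $W_{k-1}$ and apply the conditional entropy power inequality to $Y_k=Y_{k-1}+Z_k$.

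Hence $x_k\ge e^{2R_k}(x_{k-1}+N_k-N_{k-1})$. Iterating and using $x_K\le\mathbb EX^2+N_K$ gives the second inequality in (9). The first follows from $e^x\ge1+x$. □

### B. Bounding the effect of a source transition

Let $D\succ0$ and $P=ADA^{\top}+Q\succ0$. For $C,C'\succeq0$, Schur complements give
$$(D+C)^{-1}\succeq A^{\top}(P+C')^{-1}A\iff Q+C'\succeq ACA^{\top}. \tag{10}$$
The condition on the right does not involve $D$.

*Proposition 2:* Let $S'=AS+V$, where $V\sim\mathcal N(0,Q)$ is independent of $(S,W)$. Assume that $S$ has finite second moments and $h(S|W)$ is finite, and let $\Delta=\mathbb E\operatorname{Cov}(S|W)$. Let $D,P$ be as above, and let the chains $\Theta,\Theta'$ satisfy

(i) $M:=\Gamma_k(D;\Theta)-A^{\top}\Gamma_k(P;\Theta')A\succeq0$;

(ii) either $k=K$ or $Q+\Theta'_k\succeq A\Theta_kA^{\top}$.

Then
$$\Psi_k(S|W;\Theta)-\Psi_k(S'|W;\Theta')+\operatorname{tr}M\Delta\ \ge\ \psi_k(D;\Theta)-\psi_k(P;\Theta')+\operatorname{tr}MD. \tag{11}$$

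This is a Gaussian extremal inequality in the spirit of [14], with four entropies. Its proof uses the classical supermodularity of relative entropy with respect to a product measure; see [15] for related applications.

*Proof.* Let $e=S-\mathbb E[S|W]$. Consider an observation $O=Be+G$, with $G\sim\mathcal N(0,C)$ independent and $BDB^{\top}+C\succ0$. Put $F=B^{\top}(BDB^{\top}+C)^{-1}B$. Let $\delta$ be the relative entropy of the law of $O$ given $W$ from $\mathcal N(0,BDB^{\top}+C)$, averaged over $W$. Expanding the Gaussian density gives
$$H_C(BS|W)=\log\det(BDB^{\top}+C)+\operatorname{tr}F(\Delta-D)-2\delta. \tag{12}$$

We first show that $\delta$ depends only on $F$. Fix the value of $W$, and let $f$ be the density of $e$ with respect to the reference law $\mathcal N(0,D)$. Under the reference law, $e$ is the sum of its conditional mean given $O$, which has covariance $DFD$, and a Gaussian remainder independent of $O$. The likelihood ratio of $O$ is $\mathbb E[f(e)|O]$. So the relative entropy equals $\varphi(DFD)$, where for $0\preceq C_1\preceq D$ we define
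$$\varphi(C_1):=\mathbb E[g\log g],\qquad g=\mathbb E[f(G_1+G')\mid G_1],$$
with independent $G_1\sim\mathcal N(0,C_1)$ and $G'\sim\mathcal N(0,D-C_1)$. We may therefore write $\delta=\delta(F)$, and $\delta(0)=0$.

Next take independent centered Gaussians $G_1,\dots,G_4$ whose covariances $C_1,\dots,C_4$ sum to $D$. Tilt their joint law by $f(G_1+\dots+G_4)$. The tilted law of $(G_i)_{i\in I}$ has relative entropy $\varphi(\sum_{i\in I}C_i)$ from the untilted law. By data processing, $\varphi$ is nondecreasing. It is finite for almost every value of $W$, since $\varphi(D)$ is. By the chain rule,
$$\varphi(C_1+C_2+C_3)+\varphi(C_1)-\varphi(C_1+C_2)-\varphi(C_1+C_3)=I(G_2;G_3|G_1)\ge0, \tag{13}$$
where the mutual information is under the tilted law.

The four entropies in (11) correspond to
$$F_1=(D+\Theta_{k-1})^{-1},\qquad F_2=(D+\Theta_k)^{-1},$$
$$F_3=A^{\top}(P+\Theta'_{k-1})^{-1}A,\qquad F_4=A^{\top}(P+\Theta'_k)^{-1}A.$$
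Since $M=F_1-F_2-F_3+F_4$, (12) shows that the left side of (11) minus the right side is
$$2\big[\delta(F_1)+\delta(F_4)-\delta(F_2)-\delta(F_3)\big].$$
We have $F_3\succeq F_4$ because $\Theta'$ is a chain, and $F_2\succeq F_4$ by (ii) and (10). By (i), $F_2+F_3-F_4\preceq F_1\preceq D^{-1}$. Apply (13) with $C_1=DF_4D$, $C_2=D(F_2-F_4)D$ and $C_3=D(F_3-F_4)D$, and then use monotonicity:
$$\delta(F_2)+\delta(F_3)\le\delta(F_4)+\delta(F_2+F_3-F_4)\le\delta(F_4)+\delta(F_1).\qquad\square$$

### C. Transmitting estimation errors

*Proposition 3:* Under a linear strategy, let $e_k=S_t-\mathbb E[S_t|W_k]$ have covariance $\Delta_k$ at the start of a round. Put
$$\tilde X_k=\sum_jB_j^{\top}e_{\min(j,k)},\qquad M_k=\sum_j\Delta_{\min(j,k)}B_j.$$
Then $\operatorname{Cov}(e_j,e_k)=\Delta_{\min(j,k)}$, and the round uses energy $\sum_k\operatorname{tr}B_k^{\top}M_k$. The new error covariances are
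$$\Delta_k-M_k\big(\operatorname{Cov}\tilde X_k+N_kI\big)^{-1}M_k^{\top}. \tag{14}$$

*Proof.* All variables are jointly Gaussian. For $j\le k$, the error $e_j$ is independent of $W_k$. For $j>k$, the difference $e_j-e_k$ is a function of $W_k$, by nestedness. This gives the covariances, the energy, and $X-\mathbb E[X|W_k]=\tilde X_k$. Since $\operatorname{Cov}(e_k,\tilde X_k)=M_k$ and the weaker outputs add nothing to $Y_k$, (14) is the Kalman update. □

### D. Solving the scalar problem

We prove Theorem 1 in four stages.

*Stage 1: The lower bound*

Consider a strategy that has finite average power and meets the distortion constraints. Fix $\theta$ as in (5). By continuity, we may take $\theta_{K-1}<\infty$.

We apply Proposition 2 with $\Theta=\Theta'=\theta$, reference variance $D_k$, and $P=a^2D_k+q$. Condition (ii) holds because $\theta_k\le\bar\theta$ for $k<K$. For (i), note that $M=w(\theta_{k-1})-w(\theta_k)$, where
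$$w(s)=\frac1{D_k+s}-\frac{a^2}{P+s},\qquad w(\infty)=0.$$
For $0\le s\le\bar\theta$ we have $P+s\ge\max(1,a^2)(D_k+s)$. So $w$ is nonnegative and nonincreasing there, and $M\ge0$.

Let $\Delta_{k,t}$ be the minimum mean square error of receiver $k$ at time $t$. Then (11) reads
$$\Psi_k(S_t|W_{k,t})-\Psi_k(S_{t+1}|W_{k,t})\ge2R_k(D,\theta)-M(\Delta_{k,t}-D_k).$$
Let $2R_{k,t}=\Psi_k(S_t|W_{k,t})-\Psi_k(S_t|W_{k,t-1})$. Summing over $t$ gives
$$\sum_{t\le T}2R_{k,t}\ge2TR_k(D,\theta)-M\sum_{t\le T}(\Delta_{k,t}-D_k)+\Psi_k(S_{T+1}|W_{k,T})-\Psi_k(S_1).$$
For $k<K$, the term $\Psi_k(S_{T+1}|W_{k,T})$ is nonnegative. For $k=K$, it is at least $-\log(a^2\Delta_{K,T}+q+\theta_{K-1})$, and $\Delta_{K,T}=O(T)$. Hence
$$\liminf_T\frac1T\sum_{t\le T}R_{k,t}\ge R_k(D,\theta).$$
The function $\mathcal E$ is continuous, convex and increasing. By (9) and Jensen's inequality, the average power is at least $\mathcal E(R(D,\theta))$.

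*Stage 2: The steady state of a linear strategy*

Take constant gains $\beta\ge0$, with $\beta_K>0$ if $|a|\ge1$. Let $P_1\le\dots\le P_K$ be the prediction error variances at some time. Define
$$c_k=\sum_{j>k}\beta_j,\qquad\ell_k=\sum_{j\le k}\beta_jP_j,\qquad m_k=\ell_k+c_kP_k,\qquad v_k=\sum_{j\le k}\beta_jm_j.$$
By Proposition 3, the power is $v_K$. Let $\nu_k=\operatorname{Var}\tilde X_k+N_k$, and let $\Delta_k$ be the error variance after the channel use. For both $j=k-1$ and $j=k$,
$$m_k=\ell_j+c_jP_k,\qquad\nu_k=v_j+c_jm_k+N_k,\qquad\Delta_k=P_k-m_k^2/\nu_k. \tag{15}$$
If $c_{k-1}>0$, then $P_k\le m_k/c_{k-1}$, and so
$$\Delta_k\le(v_{k-1}+N_k)/c_{k-1}^2. \tag{16}$$

We show by induction on $k$ that the variances converge in time. They are bounded, either because $|a|<1$ or by (16). The next value of $P_k$ is $f(P_k):=q+a^2\Delta_k$, computed from (15) with $j=k-1$. The coefficients of $f$ depend only on $P_1,\dots,P_{k-1}$, so they converge. On $[0,\infty)$,
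$$f'=a^2\big((v_{k-1}+N_k)/\nu_k\big)^2,$$
so $f$ is nondecreasing and concave.

Let $\bar P_{k-1}$ be the limit of $P_{k-1}$, with $\bar P_0=0$. The limiting map $f$ has at most one fixed point in $[\bar P_{k-1},\infty)$. This is clear if $a=0$ or $\beta=0$. Otherwise $f(\bar P_{k-1})>\bar P_{k-1}$, because $N_k>N_{k-1}$ when $k>1$ and $q>0$ when $k=1$, and concavity gives the claim.

By monotonicity, the upper and lower limits of $P_k$ are both such fixed points. Hence $P_k$ converges. Write $D_k(\beta)$ for the limit of $\Delta_k$. The limits are locally bounded in $\beta$ and form the unique ordered solution of continuous equations. So they are continuous in $\beta$. From now on all quantities take their limiting values.

*Stage 3: Choosing the gains*

Put $g_k(\beta)=D_k(\beta)-D_k$ for $k<K$, and
$$g_K(\beta)=\max\{D_K(\beta)-D_K,\ (a^2-1)\ell_{K-1}-q\beta_K\}.$$
We find gains, allowed in Stage 2, such that
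$$g_k(\beta)\le0\quad\text{and}\quad\beta_kg_k(\beta)=0\qquad\text{for all }k. \tag{17}$$

Choose $b_1,\dots,b_K>1$ successively with the following property: if $\beta_j\le b_j$ and $g_j\le0$ for all $j<k$, and $\beta_k=b_k$, then $g_k<0$. This is possible because, under these hypotheses, $\ell_{k-1}$ is bounded and $v_{k-1}=O(1+c_{k-1})$. Then (16) gives $D_k(\beta)=O(1/b_k)$.

Consider the box $\prod_{k<K}[0,b_k]\times[\varepsilon,b_K]$, with $\varepsilon=0$ if $|a|<1$ and $0<\varepsilon<1$ otherwise. By Brouwer's theorem, the map sending $\beta$ to the projection of $\beta+g(\beta)$ onto the box has a fixed point. There, $g_k>0$ would force $\beta_k=b_k$. So $g_k\le0$ for every $k$, by induction. Moreover, $g_k=0$ unless $\beta_k$ is at its lower limit. This gives (17), except possibly when $|a|\ge1$ and $\beta_K=\varepsilon$.

Suppose this exception occurs along a sequence $\varepsilon\to0$. The gains and variances are bounded, so a subsequence converges. Its limit has $\beta_K=0$ and
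$$m_k^2/\nu_k=q+(a^2-1)\Delta_k>0\qquad\text{for all }k.$$
Thus $\beta\neq0$, so $K\ge2$ and $\ell_{K-1}>0$. The condition $g_K\le0$ then forces $a^2=1$. But $\beta_K=0$ gives $m_K=m_{K-1}$ and $\nu_K>\nu_{K-1}$, so the last two ratios cannot both equal $q$. Hence (17) holds for small $\varepsilon$.

*Stage 4: Matching the lower bound*

If $\beta=0$, the power is zero and there is nothing to prove. Otherwise set $\theta_k=\ell_k/c_k\in[0,\infty]$. This sequence is nondecreasing, with $\theta_0=0$ and $\theta_K=\infty$. Also $\theta_{K-1}\le\bar\theta$, because $g_K\le0$.

For $j\in\{k-1,k\}$ with $c_j>0$, we have $m_k=c_j(P_k+\theta_j)$. So (15) gives
$$e^{-2r(D_k(\beta),\theta_j)}=1-\frac{c_jm_k}{\nu_k}=\frac{v_j+N_k}{\nu_k},$$
and this identity also holds when $c_j=0$. Therefore
$$R_k(D(\beta),\theta)=\frac12\log\frac{v_k+N_k}{v_{k-1}+N_k}.$$
Solving this recursion from $v_0=0$ gives $v_K=\mathcal E(R(D(\beta),\theta))$.

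Finally, $R_k(D(\beta),\theta)=R_k(D,\theta)$ for each $k$. Indeed, by (17) one of three cases occurs.

- $D_k(\beta)=D_k$.
- $\beta_k=0$. Then $\theta_{k-1}=\theta_k$, and both rates vanish.
- $k=K$, $|a|>1$ and $\theta_{K-1}=\bar\theta$. Then both rates equal $\log|a|$.

So the strategy meets the distortion constraints with power $\mathcal E(R(D,\theta))$. Together with Stage 1, this proves Theorem 1. □

### E. Solving one period of the vector problem

Fix prior error covariances $0\prec P_1\preceq\dots\preceq P_K$, and write
$$\Phi(D,\Theta):=\sum_kN_k\big[\psi_k(D_k;\Theta)-\psi_k(P_k;\Theta)\big].$$

*Definition 2:* A chain $\Theta$ and symmetric matrices $D_k\succ-\Theta_{k-1}$ are *matched* to $P$ if there are matrices $G_0,\dots,G_{K-1}$, with $G_0\succeq0$ and $\Theta_0G_0=0$, such that
$$N_k\big[(D_k+\Theta_j)^{-1}-(P_k+\Theta_j)^{-1}\big]=G_j\qquad\text{for all }k\text{ and }j\in\{k-1,k\}. \tag{18}$$
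Here $G_K=0$.

*Proposition 4:* Let $(D,\Theta)$ be matched to $P$. Then:

(a) $D_1^{-1}=P_1^{-1}+G_0/N_1$, $\ D_1\preceq\dots\preceq D_K$, and $D_k\preceq P_k$.

(b) There are linear strategies with $n$ rounds such that, if the initial error covariances tend to $P$ as $n\to\infty$, then the final ones tend to $D$ and the energy tends to $\Phi(D,\Theta)$.

(c) $\Theta$ maximizes $\Phi(D,\cdot)$ over all chains.

*Proof.* For positive definite $\Delta_1,\dots,\Delta_K$, define $C_0=G_0^{1/2}$, $C_K=0$, and
$$C_k=(\Delta_k+\Theta_k)^{-1}(\Delta_k+\Theta_{k-1})C_{k-1}\quad(0<k<K),\qquad B_k=C_{k-1}-C_k.$$
Let $M_k$ be as in Proposition 3. Then $M_1=\Delta_1C_0=(\Delta_1+\Theta_0)C_0$ and $M_{k+1}-M_k=(\Delta_{k+1}-\Delta_k)C_k$. By induction,
$$(\Delta_k+\Theta_j)^{-1}M_k=C_j\quad(j\in\{k-1,k\}),\qquad B_k=\Gamma_k(\Delta_k;\Theta)M_k. \tag{19}$$

Consider the smooth differential equation
$$\dot\Delta_k=-M_kM_k^{\top}/N_k,\qquad\Delta_k(0)=P_k. \tag{20}$$
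By (19), the derivative of $N_k(\Delta_k+\Theta_j)^{-1}$ is $C_jC_j^{\top}$. So $\Delta(s)$ satisfies (18) with $G_j$ replaced by $\int_0^sC_jC_j^{\top}\succeq0$. Likewise, $\Delta_1(s)^{-1}=P_1^{-1}+sG_0/N_1$.

Compare the two instances of (18) that contain $\Theta_k$. Since $P_k\preceq P_{k+1}$ and $N_k<N_{k+1}$, they give $\Delta_k(s)\preceq\Delta_{k+1}(s)$. Also $\Delta_k(s)\preceq P_k$. The solution therefore stays in a compact set of positive definite matrices and exists on $[0,1]$. Given $G_0$, the equations (18) determine $D_1,G_1,D_2,\dots$ in turn. Hence $\Delta(1)=D$, which proves (a).

For (b), use the gains $B_k/\sqrt n$ in each of $n$ rounds, with $B_k$ evaluated at the current error covariances. By (14), a round changes $\Delta_k$ by $-M_kM_k^{\top}/(nN_k)+O(n^{-2})$, uniformly near the trajectory. This is Euler's method for (20) with an $O(n^{-2})$ perturbation per step, so it converges. By (19), the energy converges to
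$$\int_0^1\sum_k\operatorname{tr}\big(\Gamma_kM_kM_k^{\top}\big)\,ds=\int_0^1\frac d{ds}\sum_kN_k\psi_k(\Delta_k;\Theta)\,ds=\Phi(D,\Theta).$$

For (c), realize the covariances $P$ as follows. Let $S$ be a sum of independent Gaussians with covariances $P_j-P_{j-1}$, where $P_0=0$, and give receiver $k$ the summands with $j>k$. Run the strategies of (b), and sum (9) over their channel uses with any other chain $\tilde\Theta$. In the limit, $\Phi(D,\tilde\Theta)\le\Phi(D,\Theta)$. □

*Proposition 5:* For any $\Pi_1,\dots,\Pi_K\succ0$, exactly one pair $(D,\Theta)$ is matched to $P$ and satisfies
$$N_k\Gamma_k(D_k;\Theta)=\Pi_k,\qquad k=1,\dots,K. \tag{21}$$
This pair is continuous in $(P,\Pi)$, and
$$\sum_k\Pi_k=G_0+\sum_kN_k\Gamma_k(P_k;\Theta). \tag{22}$$

*Proof.* Equation (22) follows from (18) and (21) by telescoping. Let
$$l(D,\Theta)=\Phi(D,\Theta)+\sum_k\operatorname{tr}\Pi_kD_k.$$

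*Existence.* Suppose first that all increments $\Theta_k-\Theta_{k-1}$ are positive definite. Then $l$ is strictly convex in $D$ on the set $D_k\succ-\Theta_{k-1}$.

To minimize it for $k<K$, apply the congruence that turns $\Pi_k/N_k$ into the identity. Let $h_{k,i}$ be the eigenvalues of the transformed increment. In its eigenbasis, the stationary value of $D_k+\Theta_{k-1}$ is diagonal, with entries $f$ solving $f(f+h_{k,i})=h_{k,i}$. For $k=K$, the minimizer is $D_K+\Theta_{K-1}=N_K\Pi_K^{-1}$. Up to a constant, $\min_Dl(D,\Theta)$ therefore equals
$$g(\Theta)=\sum_{k<K}N_k\sum_i\chi(h_{k,i})-\sum_k\operatorname{tr}\Pi_k\Theta_{k-1}-\sum_kN_k\psi_k(P_k;\Theta),$$
where $\chi(h)=\inf_{f>0}\{f+\log(1+h/f)\}$.

The function $\chi$ is continuous and increasing, with $\chi(h)\le1+\log(1+h)$ and $\chi(h)\sim2\sqrt h$ as $h\to0$. So $g$ extends continuously to all chains and tends to $-\infty$ as $\operatorname{tr}\Theta_{K-1}\to\infty$. Let $\Theta$ maximize it.

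Every increment of this chain is positive definite. Indeed, suppose $\Theta_k-\Theta_{k-1}$ were singular, and add $\varepsilon I$ to $\Theta_k,\dots,\Theta_{K-1}$. The first sum would gain at least a constant times $\sqrt\varepsilon$, while the other terms would change by $O(\varepsilon)$.

Let $D$ minimize $l(\cdot,\Theta)$. Stationarity in $D$ is (21). By the envelope theorem, stationarity of $g$ in $\Theta_j$, for $0<j<K$, says that the two expressions for $G_j$ in (18) agree. The gradient in $\Theta_0$ is $-G_0$. The optimality conditions for the constraint $\Theta_0\succeq0$ give $G_0\succeq0$ and $\Theta_0G_0=0$. So the pair is matched.

*Uniqueness.* For any solution, (21) forces positive definite increments and makes $D$ the unique minimizer of $l(\cdot,\Theta)$. By Proposition 4, $D_k\succ0$ and $\Theta$ maximizes $l(D,\cdot)$. Two solutions thus satisfy
$$l(D,\Theta)\le l(\tilde D,\Theta)\le l(\tilde D,\tilde\Theta)\le l(D,\tilde\Theta)\le l(D,\Theta),$$
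so $D=\tilde D$. Then (21) determines $\Theta_{K-1},\dots,\Theta_0$ in turn.

*Continuity.* By (22) and Proposition 4(a),
$$\Big(P_1^{-1}+\sum_j\Pi_j/N_1\Big)^{-1}\preceq D_k\preceq P_k. \tag{23}$$
Also $\Theta_{K-1}\preceq N_K\Pi_K^{-1}$. Along a convergent sequence of data, the solutions therefore stay in a compact set, and every limit point solves the limiting equations. Uniqueness gives continuity. □

### F. Combining the periods

Set $A_T=0$ and $Q_T=I$, and let $\Theta^{T+1}$ be the zero chain. The next result is a more detailed form of Theorem 2 for positive definite weights.

*Proposition 6:* Let every $\Lambda_{k,t}\succ0$. There exist $(D,\Theta)$ such that, with $P$ given by (7), the pair for each period is matched to that period's $P$, and
$$N_k\big[\Gamma_k(D_{k,t};\Theta^t)-A_t^{\top}\Gamma_k(P_{k,t+1};\Theta^{t+1})A_t\big]=\Lambda_{k,t}\qquad\text{for all }k,t. \tag{24}$$
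Every such solution is a saddle point of $\mathcal L$ and satisfies $J^*=\mathcal L(D,\Theta)$. The strategies of Proposition 4, used in succession, approach $J^*$.

*Proof.* *Existence.* Define
$$\Omega_t=\sum_k\Lambda_{k,t}+A_t^{\top}\Omega_{t+1}A_t,\qquad\Omega_{T+1}=0,$$
$$\underline P_1=\Sigma_1,\qquad\underline P_{t+1}=A_t\big(\underline P_t^{-1}+\Omega_t/N_1\big)^{-1}A_t^{\top}+Q_t.$$
Since $\Sigma_{t+1}\succ0$, the kernels of $A_t^{\top}$ and $Q_t$ meet only at zero. Hence $0\prec\underline P_t\preceq\Sigma_t$.

Consider the nonempty compact convex set of arrays $(P_{k,t},\Pi_{k,t})$ with
$$\underline P_t\preceq P_{1,t}\preceq\dots\preceq P_{K,t}\preceq\Sigma_t,\qquad\Pi_{k,t}\succeq\Lambda_{k,t},\qquad\sum_k\Pi_{k,t}\preceq\Omega_t.$$
Given such an array, apply Proposition 5 in each period to obtain $(D,\Theta)$. Define a new $P$ by (7), and a new $\Pi$ by
$$\Pi^{\rm new}_{k,t}=\Lambda_{k,t}+N_kA_t^{\top}\Gamma_k(P_{k,t+1};\Theta^{t+1})A_t.$$
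This map is continuous. It preserves the set by Proposition 4(a), (22) and (23). Brouwer's theorem gives a fixed point, at which (21) becomes (24).

*The hypotheses of Proposition 2.* Fix any solution and a period $t$. By (24), condition (i) holds for receiver $k$ with $M=\Lambda_{k,t}/N_k$.

We verify (ii) by downward induction on $k$. It holds for $k=K$. Suppose it holds for $k$. In the notation of the proof of Proposition 2, $F_1-F_3\succeq F_2-F_4\succeq0$. By (10), this gives
$$Q_t+\Theta^{t+1}_{k-1}\succeq A_t\Theta^t_{k-1}A_t^{\top},$$
which is (ii) for receiver $k-1$.

*The lower bound.* Take any strategy of finite cost. Summing (9) over all channel uses shows that its energy is at least
$$\sum_{t,k}N_k\big[\Psi_k(S_t|W_{k,t};\Theta^t)-\Psi_k(S_t|W_{k,t-1};\Theta^t)\big].$$
Its distortion is at least $\sum_{t,k}\operatorname{tr}\Lambda_{k,t}\Delta_{k,t}$, where $\Delta_{k,t}=\mathbb E\operatorname{Cov}(S_t|W_{k,t})$.

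By causality, $V_t$ is independent of $(S_t,W_{k,t})$. So we may pair the first term for period $t$ with the second term for period $t+1$ and apply (11). The initial term equals $\psi_k(\Sigma_1;\Theta^1)$. At $t=T$, the terms for period $T+1$ on the two sides of (11) cancel, because $A_T=0$. The cost is therefore at least $\mathcal L(D,\Theta)$.

*Achievability and the saddle point.* Under a linear strategy, the source transition maps error covariances as in (7). So Proposition 4(b), applied period by period, gives costs converging to $\mathcal L(D,\Theta)$.

By Proposition 4(c), $\Theta$ maximizes $\mathcal L(D,\cdot)$. For any $\tilde D_{k,t}\succ0$, apply (11) with $S\sim\mathcal N(0,\tilde D_{k,t})$ and constant $W$. Summing with weights $N_k$ gives $\mathcal L(\tilde D,\Theta)\ge\mathcal L(D,\Theta)$. □

Proposition 6 proves Theorem 2 when all weights are positive definite. In general, replace each $\Lambda_{k,t}$ by $\Lambda_{k,t}+\varepsilon I$. Conditional means are optimal estimates and have error covariance at most $\Sigma_t$. So $J^*$, the infimum over linear strategies, and the right side of (8) each change by at most $\varepsilon K\sum_t\operatorname{tr}\Sigma_t$. Letting $\varepsilon\to0$ completes the proof of Theorem 2. □

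## III. Conclusion

We solved two real-time broadcast problems with nested feedback, for any number of receivers. In both, linear strategies achieve or approach the optimum over all causal strategies, and the beliefs about beliefs of [1] reduce to $K$ Kalman estimates. The main tool is the inequality (11), which carries a broadcast converse through the source dynamics. The same auxiliary covariances that give the lower bound also give the encoder's gains.

The results assume Gaussian sources and noise, quadratic costs, and noiseless nested feedback. They do not cover vector sources or finite horizons with a prescribed number of channel uses per period, or separate energy budgets for the periods.

## References

[1] A. Mahajan, "Optimal sequential transmission over broadcast channel with nested feedback," arXiv preprint, April 2010.

[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

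[3] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[4] A. El Gamal, "The capacity of the physically degraded Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[5] R. Bansal and T. Başar, "Simultaneous design of measurement and control strategies for stochastic systems with feedback," *Automatica*, vol. 25, 1989.

[6] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[7] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," arXiv:1411.7632.

[8] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

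[9] Y. Murin, Y. Kaspi, R. Dabora, and D. Gündüz, "Energy-distortion tradeoff for the Gaussian broadcast channel with feedback," arXiv:1605.00204.

[10] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[11] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[12] C. Tian, S. Diggavi, and S. Shamai, "Approximate characterizations for the Gaussian source broadcast distortion region," arXiv:0906.3183.

[13] L. Song, J. Chen, and C. Tian, "Broadcasting correlated vector Gaussians," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[14] T. Liu and P. Viswanath, "An extremal inequality motivated by multiterminal information theoretic problems," arXiv:cs/0604025.

[15] C. W. Lau, C. Nair, and D. Ng, "A mutual information inequality and some applications," *IEEE Trans. Inf. Theory*, vol. 69, 2023.
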